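# Universal Average-Case Optimality of Conformal Momentum for Non-Normal Matrices with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study first-order methods for linear systems with matrix $\boldsymbol B+\sigma\boldsymbol G$ in the limit of large dimension, where $\boldsymbol B$ may be non-normal and $\boldsymbol G$ is Gaussian. We associate with this problem a compact set $K\subset\mathbb C$, its spectral shape. We assume that $0\notin K$ and that the edge of $K$ is created by the noise. When $K$ is connected, we prove that the average-case optimal method converges to a stationary momentum method that depends on $K$ alone. We also find the exact asymptotics of the optimal error, including its constant, and show that the stationary method is within a constant factor of this error at every iteration. If $\boldsymbol B$ is given in a random basis, no adaptive algorithm that queries the vector field beats the optimal error. Polyak momentum attains the optimal rate if and only if $K$ is an ellipse, possibly a disk or a segment.

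## 1. Introduction

Average-case analysis asks for the best algorithm for a distribution of problems. The answer is most useful when it depends on few features of that distribution. Scieur & Pedregosa (2020) proved such a statement for symmetric matrices: if the expected spectral density is positive on an interval and zero elsewhere, the optimal method converges to Polyak momentum. They closed by asking about non-symmetric matrices, which arise in games and in primal-dual algorithms.

For a normal matrix, the expected error is an integral against the eigenvalue distribution, so orthogonal polynomials still apply. Domingo-Enrich et al. (2020) developed this case and identified normality as the main limitation of the theory. Without normality the integral formula is lost, and universality itself can fail. In §4 we give matrices with eigenvalues equidistributed on a circle whose optimal step-sizes oscillate forever.

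In this paper we show that Gaussian noise restores universality, for a large class of matrices and for arbitrarily small noise.

**Contributions.** We consider $\boldsymbol A=\boldsymbol B+\sigma\boldsymbol G$ and send the dimension to infinity before the number of iterations. The noise may have independent entries, or be symmetric, skew-symmetric or anything in between. For independent entries, the spectral shape $K$ is the support of the limiting eigenvalue distribution with its holes filled. All results assume that $0\notin K$ and that the noise creates the edge of $K$ (Assumption 2).

> **Main result 1 (informal)** If $K$ is connected, the optimal method converges to *conformal momentum*, whose coefficients come from the Riemann map of the exterior of $K$. The limit does not depend on the eigenvalue density or on the eigenvectors. See Theorem 3.1.

> **Main result 2 (informal)** The optimal average-case rate equals the worst-case rate $\rho$ of the set $K$. If $K$ is connected, the optimal squared error is $(C_\star+o(1))\rho^{2t}$ with an explicit $C_\star>0$, and conformal momentum loses at most a constant factor. See Theorem 3.2.

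> **Main result 3 (informal)** If $\boldsymbol B$ is randomly rotated, the optimal error is a lower bound for every adaptive randomized algorithm that queries the vector field. See Theorem 3.3.

**Paper organization.** The model is described in §2, the theorems in §3 and examples in §4. After an outline in §5, the proofs occupy §6, §7 and Appendix A.

### 1.1. Related work

Average-case optimal methods for symmetric matrices were derived by Pedregosa & Scieur (2020). Domingo-Enrich et al. (2020) found limiting methods for bilinear games and for normal matrices with a circularly symmetric spectrum.

The closest non-normal result that we know is due to Chen et al. (2023). They compute the limiting GMRES residuals of shifted and scaled Ginibre matrices, which corresponds to $\boldsymbol B$ being a multiple of the identity. There the orthogonal polynomials are shifted monomials, and no such formula is available for general $\boldsymbol B$. Without noise, eigenvalues alone place no constraint on the GMRES convergence curve (Greenbaum et al., 1996).

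The limiting method is classical. It is the Euler method of Niethammer & Varga (1983) and Eiermann et al. (1985), who established its worst-case optimality. Azizian et al. (2020) applied the case of ellipses to games.

The function $s$ and the map $Z$ below, and the expansion of the resolvent into orthogonal words, come from the study of Brown measures (Biane & Lehner, 2001; Zhong, 2021). Our extremal argument follows the pattern of Szegő (1975) and Widom (1969) for measures on curves. The new step is to carry it out for a norm that need not come from any measure. Theorem 3.3 adapts the block Krylov reduction of Chewi et al. (2023). Worst-case matrix-vector lower bounds for linear systems are given by Dereziński et al. (2026).

**Notation.** Vectors and matrices are in boldface. We write $\mathbb T$ for the unit circle and $\mathbb D_e=\{|w|>1\}\cup\{\infty\}$. An integral with no indicated measure is the average over $w\in\mathbb T$, and $\oint$ is over a large circle unless stated otherwise. The Hardy spaces $H^p$ and the Smirnov class $N^+$ are those of $\mathbb D_e$ (Duren, 1970). Inner products are linear in the first argument. The *polynomial part* of a function refers to its Laurent series at infinity.

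## 2. Average-Case Analysis of Non-Normal Problems

### 2.1. Setting

We look for the zero of the vector field
$$F(\boldsymbol x)=\boldsymbol A(\boldsymbol x-\boldsymbol x^\star),\qquad \boldsymbol A=\boldsymbol B+\sigma\boldsymbol G\in\mathbb R^{d\times d},\qquad\sigma>0 .$$
For a fixed $\gamma\in[-1,1]$ and a matrix $\boldsymbol X$ with independent $\mathcal N(0,1/d)$ entries, the noise is
$$\boldsymbol G=\tfrac{\sqrt{1+\gamma}}2(\boldsymbol X+\boldsymbol X^\top)+\tfrac{\sqrt{1-\gamma}}2(\boldsymbol X-\boldsymbol X^\top).$$
The values $\gamma=0,1,-1$ give independent, symmetric and skew-symmetric noise. The initial error $\boldsymbol\delta=\boldsymbol x_0-\boldsymbol x^\star\sim\mathcal N(0,\boldsymbol I/d)$ is independent of $\boldsymbol A$, and $\boldsymbol x_0$ is fixed.

**Assumption 1.** *The deterministic matrices $\boldsymbol B=\boldsymbol B_d$ have bounded operator norms, and the normalized trace of every word in $\boldsymbol B,\boldsymbol B^\top$ converges as $d\to\infty$.*

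Every bounded sequence has a subsequence with this property. The limits are the moments of an operator $b$ that generates a von Neumann algebra with a faithful tracial state $\tau$. Let $E$ be the Hilbert space completion of this algebra for $\langle x,y\rangle=\tau(y^*x)$, with norm $\|\cdot\|_2$.

### 2.2. Average-case analysis

A first-order method with predetermined coefficients satisfies $\boldsymbol x_t-\boldsymbol x^\star=P(\boldsymbol A)\boldsymbol\delta$, where $P$ has degree at most $t$ and is *residual*, that is, $P(0)=1$.

By asymptotic freeness (Voiculescu, 1991; Collins & Śniady, 2006), normalized traces of words in $\boldsymbol A,\boldsymbol A^\top$ converge, in probability and in expectation, to those of
$$a=b+\sigma\Big(\sqrt{\tfrac{1+\gamma}2}\,s_1+i\sqrt{\tfrac{1-\gamma}2}\,s_2\Big).$$
Here $s_1,s_2$ are standard semicircular elements, free from each other and from $b$. Therefore
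$$\lim_{d\to\infty}\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2=\|P\|^2,\qquad\text{where }\ \|P\|^2\stackrel{\rm def}=\tau\big(P(a)^*P(a)\big).$$

### 2.3. Optimal average-case algorithms

Under our assumptions $\|\cdot\|$ is a norm on polynomials (Lemma 6.3). Define the optimal error
$$e_t=\min\{\|P\|^2:\ \deg P\le t,\ P(0)=1\},$$
and let $P_t$ be the minimizer. It is unique and has real coefficients.

**Remark 1.** The Gram matrix of $\boldsymbol\delta,\dots,\boldsymbol A^t\boldsymbol\delta$ converges in probability to that of $1,\dots,z^t$. Hence $e_t$ is also the limit in probability of the squared relative residual of GMRES for a Gaussian right-hand side.

If $\deg P_j=j$ for all $j\le t$, the differences $P_j-P_{j-1}$ form a basis of the polynomials of degree at most $t$ that vanish at $0$. There are then unique coefficients such that
$$P_{t+1}-P_t=-h_tzP_t+\sum_{j=1}^t m_{t,j}(P_{t+1-j}-P_{t-j}).\tag{1}$$
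These are the step-size and momentum coefficients of the optimal method.

For connected $K$ we prove that $\deg P_j=j$ with finitely many exceptions. In (1), we replace each exception by any residual polynomial of degree exactly $j$. This choice has no effect on $h_t$ or $m_{t,j}$ for fixed $j$ and large $t$.

### 2.4. The spectral shape and conformal momentum

For $\zeta\notin\operatorname{spec}(b)$, define
$$\beta(\zeta)=\sigma(\zeta-b)^{-1},\qquad s(\zeta)=\|\beta(\zeta)\|_2^2,\qquad Z(\zeta)=\zeta+\gamma\sigma\,\tau(\beta(\zeta)).$$
Let $D$ be the component of $\{s<1\}$ that contains $\infty$, and let $\Gamma=\partial D$. The resolvent identity gives
$$Z(\zeta)-Z(\xi)=(\zeta-\xi)\big(1-\gamma\,\tau(\beta(\zeta)\beta(\xi))\big).$$
By Cauchy–Schwarz, $Z$ is injective on $D$. The *spectral shape* is
$$K=\mathbb C\setminus\Omega,\qquad\text{where }\ \Omega=Z(D).$$

**Assumption 2.** *We have $0\notin K$, and the* edge condition $\Gamma\cap\operatorname{spec}(b)=\emptyset$ *holds.*

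The edge condition implies that $\beta$ is analytic near $\Gamma$ and that $s=1$ on $\Gamma$. It allows $\Gamma$ to have corners and cusps. For many $b$ it holds for every $\sigma>0$ (§4).

**Remark 2.** For $\gamma=0$, the eigenvalue distribution of $\boldsymbol A$ converges to the Brown measure of $a$ (Śniady, 2002; Tao & Vu, 2010). Its support is the closure of $\{\zeta:\sigma^2\tau(|\zeta-b|^{-2})>1\}$ (Zhong, 2021; Belinschi et al., 2024). Under the edge condition, $K$ is this set with its holes filled. The proofs do not use this interpretation.

Let $g$ be the Green function of $\Omega$ with pole at infinity, and set $\rho=e^{-g(0)}$. This is the optimal worst-case rate for spectra in $K$.

Suppose that $K$ is connected. Let $\psi:\mathbb D_e\to D$ be the conformal map with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$. Then $\Psi=Z\circ\psi$ is the exterior Riemann map of $K$. Put $\Phi=\Psi^{-1}$ and $w_0=\Phi(0)$, so that $\rho=1/|w_0|$. Define $h,m_1,m_2,\dots$ by the expansion
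$$\Psi(w_0u)=\frac{1-u}{h}\Big(1-\sum_{j\ge1}m_ju^{-j}\Big),\qquad|u|>\rho.\tag{2}$$
These numbers depend only on $K$. They are real because $K$ is symmetric about the real axis. *Conformal momentum* is the method
$$\boldsymbol x_{t+1}=\boldsymbol x_t-hF(\boldsymbol x_t)+\sum_{j=1}^t m_j(\boldsymbol x_{t+1-j}-\boldsymbol x_{t-j}).\tag{CM}$$
For $K=[\ell,L]$ it is Polyak momentum with its usual tuning.

## 3. Asymptotic Optimality of Conformal Momentum

**Theorem 3.1.** *Under Assumptions 1 and 2, suppose that $K$ is connected. Then $\deg P_t=t$ for all large $t$, and the optimal method converges to* (CM):
$$h_t\to h,\qquad m_{t,j}\to m_j\quad\text{for every fixed }j\ge1 .$$

Beyond $K$ and $\sigma$, the leading term of the error depends on the problem only through the slope of $s$ at the edge,
$$\nu(w)=\tfrac12\,|\nabla s(\psi(w))|\,|\psi'(w)|,\qquad w\in\mathbb T .$$

**Theorem 3.2.** *Under Assumptions 1 and 2, the following hold.*

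*(i) There is $c>0$ with $e_t\ge c\rho^{2t}$ for all $t$, and $e_t^{1/t}\to\rho^2$.*

*(ii) If $K$ is connected, then $e_t/\rho^{2t}\to C_\star\in(0,\infty)$, where*
$$C_\star=(1-\rho^2)\,\frac{|\Psi'(w_0)|^2}{\sigma^2}\,\exp\Big(-\int\frac{|w_0|^2-1}{|w_0-w|^2}\log\nu(w)\Big).$$

*(iii) If $K$ is connected, the residual polynomials $M_t$ of* (CM) *satisfy, for all $t$,*
$$\|M_t\|^2\le\frac{\rho^{2t}}{\sigma^2}\int\Big|\frac{\Psi(w)}{w-w_0}\Big|^2 .$$
*In particular $\sup_t\|M_t\|^2/e_t<\infty$.*

The next theorem removes the restriction to polynomial methods.

**Theorem 3.3.** *Under Assumptions 1 and 2, replace $\boldsymbol B$ by $\boldsymbol{OBO}^\top$, where $\boldsymbol O$ is an independent Haar orthogonal matrix. Consider any randomized algorithm that knows the distribution of the problem, evaluates $F$ at $t$ adaptively chosen points, and outputs any vector $\hat{\boldsymbol x}$. For fixed $t$ and $\varepsilon>0$, uniformly over such algorithms,*
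$$\lim_{d\to\infty}\mathbb P\big(\|\hat{\boldsymbol x}-\boldsymbol x^\star\|^2\le e_t-\varepsilon\big)=0 .$$

**Corollary 3.4.** *Under Assumptions 1 and 2, some constant tuning of Polyak momentum, started with $\boldsymbol x_{-1}=\boldsymbol x_0$, attains the rate $\rho$ if and only if $K$ is a filled ellipse, possibly a disk or a segment.*

## 4. Examples

**The edge condition.** It holds for every $\sigma>0$ whenever $s(\zeta)\to\infty$ as $\zeta$ approaches $\operatorname{spec}(b)$. Here are two such families.

- *Banded block Toeplitz matrices with fixed blocks.* These include block-diagonal copies of any fixed matrix, whatever its Jordan form. The limit $b$ is a matrix-valued trigonometric polynomial $b(\theta)$. If $\zeta_0$ is an eigenvalue of $b(\theta_0)$, the least singular value of $\zeta-b(\theta)$ is at most $|\zeta-\zeta_0|+C|\theta-\theta_0|$. Hence $s(\zeta)\ge c/|\zeta-\zeta_0|$ near $\zeta_0$.
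- *Normal limits* whose spectral measure gives mass at least $cr^2$ to each disk of radius $r\le1$ centered in its support. The claim follows from Fatou's lemma. This covers the uniform, semicircle and Marchenko–Pastur laws.

If $0$ is in the unbounded component of the complement of $\operatorname{spec}(b)$, then $0\notin K$ for small $\sigma$. Indeed, $D$ exhausts that component and $Z$ tends to the identity as $\sigma\to0$.

**Connectedness.** Under the edge condition, $K$ is connected whenever $\operatorname{spec}(b)$ is. Otherwise the complement of $D$ would split into two nonempty compact sets, one of which misses $\operatorname{spec}(b)$. The maximum principle for the subharmonic function $s$ would give $s<1$ on that set, contradicting $s=1$ on $\Gamma$.

**Symmetric problems.** If $b=b^*$ and $\gamma=1$, then $\operatorname{Im}Z(\zeta)=(1-s(\zeta))\operatorname{Im}\zeta$ vanishes on $\Gamma$. A connected $K$ is thus an interval, and the limit is Polyak momentum, as in Scieur & Pedregosa (2020).

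**Scalar $\boldsymbol B$.** If $b=\lambda>\sigma(1+\gamma)$, then $\Psi(w)=\lambda+\sigma(w+\gamma/w)$ and $\nu=1$. We get
$$h=\rho/\sigma,\qquad m_1=\gamma\rho^2,\qquad C_\star=(1-\rho^2)(1-\gamma\rho^2)^2 .$$
The case $\gamma=0$ agrees with Chen et al. (2023).

**Universality fails without noise.** Let $\boldsymbol C$ be the cyclic shift, let $\alpha>1$, and take
$$\boldsymbol B=2\boldsymbol I+\begin{pmatrix}0&\alpha\boldsymbol C\\ \alpha^{-1}\boldsymbol C&0\end{pmatrix}.$$
Its eigenvalues equidistribute on $|z-2|=1$, and it has an eigenbasis with bounded condition number.

For $\sigma=0$, the polynomials $(z-2)^j$ are orthogonal. Their squared norms $n_j$ equal $1$ for even $j$ and $k=(\alpha^2+\alpha^{-2})/2$ for odd $j$. Hence
$$P_t=e_t\sum_{j\le t}\frac{(-2)^j(z-2)^j}{n_j},\qquad \frac1{e_t}=\sum_{j\le t}\frac{4^j}{n_j}.$$
Comparing leading coefficients in (1) shows that $h_t$ has the two distinct limit points
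$$\frac12\Big(\frac{1+1/(4k)}{1+k/4}\Big)^{\pm1}.$$
On the other hand, $b$ is a matrix trigonometric polynomial with connected spectrum. So Theorem 3.1 applies, and $h_t$ converges, for every sufficiently small $\sigma>0$.

## 5. Proof sketch

We first realize $\|Q\|$ as the norm of a contour integral of $Q$ against the tensor series $\bigoplus_n\beta^{\otimes n}$ (§6.1). On $\Gamma$ the vector $\beta$ has unit length. This lets us recover values on $\Gamma$ from the tensor series, and so bound $\|Q\|$ below using harmonic measure (§6.2). The rate follows.

Convergence of the coefficients requires the sharp constant. It comes from a renewal theorem for the tensor series, in which $\nu$ plays the role of the mean waiting time (§6.3). The renewal theorem gives an upper bound on $e_t$, and after symmetrizing the tensors it gives a matching lower bound (§6.4). The two bounds lead to an extremal problem in $H^2$ with a unique, zero-free solution. This forces $P_{t+1}/P_t\to\Phi/w_0$, and Theorem 3.1 follows.

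## 6. Asymptotic results for the average-case norm

Assumptions 1 and 2 are in force from now on.

The function $-\log\|\beta\|_2$ is positive and superharmonic on $D$, with a logarithmic pole at infinity. It therefore dominates the Green function $g\circ Z$ of $D$. So $g\to0$ at $\partial\Omega$, and for each regular value $\varepsilon>0$ the level set $\{g=\varepsilon\}$ is a smooth cycle in $\Omega$ surrounding $K$. Below, $\varepsilon$ always denotes such a value.

If $f$ is holomorphic in $\Omega\setminus\{\infty\}$, meromorphic at infinity, and has polynomial part $Q$, then Cauchy's formula gives
$$Q(z)-f(z)=\frac1{2\pi i}\oint_{g=\varepsilon}\frac{f(y)}{y-z}\,\mathrm dy\qquad\text{when }g(z)>\varepsilon.\tag{3}$$

### 6.1. A tensor representation

Let $\mathcal F=\bigoplus_{n\ge1}E^{\otimes n}$ and $R(\xi)=\bigoplus_{n\ge1}\beta(\xi)^{\otimes n}$. The map $R:D\to\mathcal F$ is holomorphic and is $O(1/\xi)$ at infinity.

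For a polynomial $Q$, let $\tilde Q$ be the polynomial part of $(Q\circ Z)Z'$. It has the same degree as $Q$, and equals $Q$ when $\gamma=0$. Define
$$\hat Q=\frac1{2\pi i}\oint Q(z)\,R(Z^{-1}(z))\,\mathrm dz=\frac1{2\pi i}\oint\tilde Q(\xi)\,R(\xi)\,\mathrm d\xi .\tag{4}$$
The two integrals agree because, after the change of variable, their integrands differ by $O(\xi^{-2})$. The components $\hat Q_n\in E^{\otimes n}$ are symmetric tensors, and vanish for $n>\deg Q+1$.

**Lemma 6.1.** *For every polynomial $Q$, we have $\|\hat Q\|=\sigma\|Q\|$.*

*Proof.* We use the standard Fock model for semicircular elements free from an algebra (Shlyakhtenko, 1999). Its space is $\bigoplus_{n\ge0}E\otimes(\mathbb C^2\otimes E)^{\otimes n}$. The operator $b$ acts on the first factor, and $\tau$ is the vector state of $1\in E$. With $\ell(p)x=1\otimes p\otimes x$ and an orthonormal basis $p_1,p_2$ of $\mathbb C^2$, we have $s_j=\ell(p_j)+\ell(p_j)^*$.

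In this model $a=b+\sigma(\ell(p_+)+\ell(p_-)^*)$, where
$$p_\pm=\sqrt{\tfrac{1+\gamma}2}\,p_1\pm i\sqrt{\tfrac{1-\gamma}2}\,p_2,\qquad\langle p_+,p_-\rangle=\gamma .$$
The tensors whose $\mathbb C^2$ factors all equal $p_+$ span an $a$-invariant copy of $\mathcal F$. On it, $a$ acts as $T=b+\sigma(\ell+\gamma\ell^*)$, where $\ell x=1\otimes x$. Thus $\|Q\|=\|Q(T)1\|$.

From $(\xi-b)\beta(\xi)=\sigma1$ we get $(\xi-b-\sigma\ell)R(\xi)=\sigma1$. Also $\ell^*R(\xi)=\tau(\beta(\xi))R(\xi)$. Hence
$$(Z(\xi)-T)R(\xi)=\sigma1.\tag{5}$$
The holomorphic functional calculus now gives $\hat Q=\sigma Q(T)1$. ∎

### 6.2. Comparison with harmonic measure

Let $\psi:\mathbb D_e\to D$ be a universal covering map with $\psi(\infty)=\infty$. For connected $K$ we take the map of §2.4. The domain $D$ omits a neighborhood of $\operatorname{spec}(b)$, so $\psi$ has radial limits almost everywhere. They lie in $\Gamma$, and their distribution is the harmonic measure of $D$ at infinity.

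Put $v=\beta\circ\psi$. This function is holomorphic, with $\|v\|_2\le1$ and $v(\infty)=0$. For a separable Hilbert space $\mathcal X$ and $f\in L^2(\mathbb T;\mathcal X)$, define
$$Vf=\bigoplus_{n\ge0}\int f\otimes v^{\otimes n}.$$

**Lemma 6.2.** *We have $\|Vf\|\le\|f\|_{L^2}$.*

*Proof.* Let $f_n=f\otimes v^{\otimes n}$. Let $\Pi_{\ge}$ and $\Pi_{>}$ project on nonnegative and positive frequencies. All frequencies of $v$ are negative, so $\Pi_\ge f_{n+1}=\Pi_\ge((\Pi_>f_n)\otimes v)$. Therefore
$$\|\Pi_\ge f_{n+1}\|^2\le\|\Pi_>f_n\|^2=\|\Pi_\ge f_n\|^2-\Big\|\int f_n\Big\|^2 .$$
Sum over $n$. ∎

For $\zeta\in\Gamma$, put $\eta(\zeta)=((\zeta-b)^{-1})^*\beta(\zeta)\in E$. By the edge condition, $C_0=\max_\Gamma\|\eta\|_2$ is finite. On $\mathbb T$ we write $\eta$ for $\eta\circ\psi$.

**Lemma 6.3.** *Let $\deg Q\le t$. For $\zeta\in\Gamma$,*
$$\tilde Q(\zeta)=\sum_{n\ge1}\big\langle\hat Q_n,\ \eta(\zeta)\otimes\beta(\zeta)^{\otimes(n-1)}\big\rangle,\qquad|\langle\beta(\zeta),\eta(\zeta)\rangle|=\tfrac12|\nabla s(\zeta)|.\tag{6}$$
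*Moreover,*
$$\|\tilde Q\circ\psi\|_{L^2}\le\sigma C_0\|Q\|.\tag{7}$$
*Finally, locally uniformly for $z=Z(\xi)$ with $\varepsilon<g(z)<\infty$, and with constants independent of $t$ and $Q$,*
$$Q(z)=\frac{\tilde Q(\xi)}{Z'(\xi)}+O\big(e^{\varepsilon t}\|Q\|\big),\qquad Q(z)=O\big(e^{tg(z)}\|Q\|\big).\tag{8}$$

*Proof.* For $\xi\in D$ we have $\beta(\zeta)-\beta(\xi)=(\xi-\zeta)(\zeta-b)^{-1}\beta(\xi)$. Pairing with the unit vector $\beta(\zeta)$ gives
$$1-\langle\beta(\xi),\beta(\zeta)\rangle=(\xi-\zeta)\langle\beta(\xi),\eta(\zeta)\rangle .$$
Dividing by $\xi-\zeta$ and letting $\xi\to\zeta$ yields $\langle\beta,\eta\rangle=-\langle\beta',\beta\rangle=-\partial_\zeta s$. This is the second identity in (6). The same display gives
$$\frac1{\xi-\zeta}=\sum_{n\ge1}\big\langle\beta(\xi)^{\otimes n},\ \eta(\zeta)\otimes\beta(\zeta)^{\otimes(n-1)}\big\rangle,$$
uniformly for $\xi$ on a large circle. Integrating against $\tilde Q(\xi)$ proves the first identity.

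For scalar $f\in L^2$, (6) gives $\int(\tilde Q\circ\psi)\bar f=\langle\hat Q,V(f\eta)\rangle$. Lemmas 6.1 and 6.2 then imply (7).

The function $|\tilde Q|^2e^{-2t\,g\circ Z}$ is bounded and subharmonic on $D$. Its value at $\xi$ is at most the integral of $|\tilde Q|^2$ against harmonic measure at $\xi$. By Harnack's inequality and (7), $\tilde Q(\xi)=O(e^{tg(Z(\xi))}\|Q\|)$ locally uniformly. Since $Q$ is the polynomial part of $(\tilde Q/Z')\circ Z^{-1}$, formula (3) gives (8). ∎

In particular, $\|Q\|=0$ implies $Q=0$.

### 6.3. A renewal theorem

For the rest of §6, $K$ is connected.

**Lemma 6.4.** *We have $\psi'\in H^1$. There is an open set $\mathbb T_0\subset\mathbb T$ of full measure across which $\psi$ and $v$ extend analytically, and on which $v$ is injective. On this set,*
$$\nu(w)=\lim_{r\downarrow1}\frac{1-\|v(rw)\|_2^2}{1-r^{-2}}\ge1.\tag{9}$$
*Moreover, $\log\nu\in L^1$.*

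*Proof.* Near $\Gamma$, the function $s$ is real-analytic and $\Delta s=4\|\beta'\|_2^2>0$. At a critical point on $\Gamma$, its Hessian therefore has a positive eigenvalue. The Morse lemma with a parameter gives analytic local coordinates in which $s-1=y^2+\chi(x)$, with $\chi(0)=0$. Since the point is a limit of points where $s<1$, we have $\chi\not\equiv0$. So the critical point is isolated, and $\{s=1\}$ has finite length near it.

Thus $\Gamma$ has finite length and contains finitely many critical points. A simply connected domain with boundary of finite length has a Riemann map with derivative in $H^1$ (Pommerenke, 1992, Chapter 10).

Near a non-critical point, $\Gamma$ is an analytic arc and $D$ occupies exactly the side where $s<1$. By reflection, $\psi^{-1}$ extends conformally across the arc. Let $\mathbb T_0$ be the image of the non-critical points. It is open, and it has full measure because harmonic measure has no atoms. The map $\psi$ is injective on $\mathbb T_0$, and $\beta$ is injective, so $v$ is too.

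The map $\psi$ sends radial directions to normal directions, which gives the limit in (9). The Schwarz lemma gives $\|v(w)\|_2\le1/|w|$, hence $\nu\ge1$. Finally, $\nu\le C|\psi'|\in L^1$. ∎

**Theorem 6.5.** *For every $f\in L^2(\mathbb T;\mathcal X)$,*
$$\lim_{t\to\infty}\|V(w^tf)\|^2=\int\frac{\|f\|^2}{\nu}.$$

To explain the name, suppose that $\langle v(w),v(w')\rangle=\sum_jq_j(w\overline{w'})^{-j}$. Then $\|V(w^t)\|^2$ is the probability that a random walk with step distribution $(q_j)$ visits $t$, and $\nu$ is its mean step. The statement is then an instance of the renewal theorem of Erdős et al. (1949).

*Proof.* The square roots of $\|V(w^tf)\|^2$ and $\int\|f\|^2/\nu$ are $1$-Lipschitz in $f$, by Lemma 6.2 and (9). Both expressions are additive over orthonormal coordinates of $\mathcal X$. So we may take $f$ scalar, smooth and compactly supported in $\mathbb T_0$.

Define
$$L(w,w')=\frac{1-\langle v(w),v(w')\rangle}{1-(w\overline{w'})^{-1}} .$$
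The numerator is holomorphic in $(w,\overline{w'})$ and vanishes when $w=w'\in\mathbb T_0$. By the identity theorem, it vanishes on the complex curve $w\overline{w'}=1$ near such points. Hence $L$ is real-analytic near $\mathbb T_0\times\mathbb T_0$.

Furthermore, $L$ has no zero on $\mathbb T_0\times\mathbb T_0$. On the diagonal it equals $\nu$, by (9). Off the diagonal, $v(w)$ and $v(w')$ are distinct unit vectors, so their inner product is not $1$. Consequently the functions
$$k_r(w,w')=\frac{f(w)\overline{f(w')}}{L(rw,rw')}$$
converge to $k_1$ in $C^\infty(\mathbb T^2)$ as $r\downarrow1$.

Let $V_r$ be defined like $V$, with $v(rw)$ in place of $v(w)$. It is the composition of $V$ with Poisson smoothing, so $V_r\to V$ strongly. Summing geometric series gives
$$\|V_r(w^tf)\|^2=\iint\frac{(w/w')^t\,f(w)\overline{f(w')}}{1-\langle v(rw),v(rw')\rangle}=\sum_{j\ge0}r^{-2j}\iint k_r\,(w/w')^{t-j}.$$
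The Fourier coefficients of $k_r$ decay rapidly, uniformly for $r$ near $1$. Letting $r\downarrow1$,
$$\|V(w^tf)\|^2=\sum_{l\le t}\iint k_1\,(w/w')^l .$$
As $t\to\infty$, this tends to the sum over all $l\in\mathbb Z$, which is $\int k_1(w,w)=\int|f|^2/\nu$. ∎

### 6.4. Matching upper and lower bounds

**Lemma 6.6.** *Let $\varphi$ be a polynomial in $1/w$, and let $Q_t$ be the polynomial part of $\Phi^t\,\Phi'\,\varphi(\Phi)$. Then $\deg Q_t\le t$, and*
$$w_0^{-t}Q_t(0)\to\frac{\varphi(w_0)}{\Psi'(w_0)},\qquad\limsup_{t\to\infty}\sigma^2\|Q_t\|^2\le\int\frac{|\varphi|^2}\nu .$$

*Proof.* The first limit follows from (3) with $\varepsilon<g(0)$.

Since $R$ vanishes at infinity, we may replace $Q_t$ by $\Phi^t\Phi'\varphi(\Phi)$ in the first integral of (4). Substituting $z=\Psi(w)$ and shrinking the contour gives $(\hat Q_t)_n=\int w^{t+1}\varphi\,v^{\otimes n}$. So $\sigma\|Q_t\|\le\|V(w^{t+1}\varphi)\|$, and Theorem 6.5 applies. ∎

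**Lemma 6.7.** *Suppose that $\deg Q_t\le t$ and $\|Q_t\|\to\Lambda<\infty$ along a sequence $t\to\infty$. Along a subsequence, $w^{-t}Q_t(\Psi(w))\Psi'(w)$ converges locally uniformly on $\mathbb D_e$ to some $\varphi\in N^+$ with*
$$\int\frac{|\varphi|^2}\nu\le\sigma^2\Lambda^2 .$$

*Proof.* By (7), the functions $u_t=w^{-t}\tilde Q_t\circ\psi$ are bounded in $H^2$. Pass to a subsequence with weak limit $u$, so that $u_t\to u$ locally uniformly. By (8) and the maximum principle,
$$w^{-t}Q_t(\Psi)\Psi'\to\varphi\stackrel{\rm def}=u\psi'$$
locally uniformly on $\mathbb D_e$. Since $u\in H^2$ and $\psi'\in H^1$, we have $\varphi\in N^+$.

Fix $N\ge1$ and average the position of $\eta$ over $N$ tensor factors:
$$\eta_N=\frac1N\sum_{j=1}^Nv^{\otimes(j-1)}\otimes\eta\otimes v^{\otimes(N-j)} .$$
On $\mathbb T_0$ we have $\|v\|_2=1$, and (6) gives $|\langle v,\eta\rangle|=\nu/|\psi'|$. Hence
$$\|\eta_N\|^2=\frac{\|\eta\|_2^2}N+\Big(1-\frac1N\Big)|\langle v,\eta\rangle|^2\le\frac{C_0^2}N+\frac{\nu^2}{|\psi'|^2}.$$

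The tensors $(\hat Q_t)_n$ are symmetric. For $n\ge N$ we may therefore replace $\eta\otimes v^{\otimes(n-1)}$ by $\eta_N\otimes v^{\otimes(n-N)}$ in (6). For scalar $f\in L^2$ this gives
$$\int u_t\bar f=\sum_{n<N}\Big\langle(\hat Q_t)_n,\int w^tf\,\eta\otimes v^{\otimes(n-1)}\Big\rangle+\Big\langle\big((\hat Q_t)_n\big)_{n\ge N},\ V(w^tf\eta_N)\Big\rangle .$$
The finite sum tends to $0$ by the Riemann–Lebesgue lemma, because $\|\hat Q_t\|$ is bounded. For the last term we use Cauchy–Schwarz, Lemma 6.1 and Theorem 6.5. Letting $t\to\infty$ and then $N\to\infty$,
$$\Big|\int u\bar f\Big|^2\le\sigma^2\Lambda^2\int|f|^2\frac{\nu}{|\psi'|^2}.$$
Take $f=u\min(|\psi'|^2/\nu,\,k)$. We obtain $\int|u|^2\min(|\psi'|^2/\nu,\,k)\le\sigma^2\Lambda^2$. Let $k\to\infty$. ∎

## 7. Asymptotic results on optimal methods

### 7.1. Proof of Theorem 3.2

**Part (i).** Applying (8) to $P_t$ at $z=0$ gives $1\le C\rho^{-t}\|P_t\|$, which is the lower bound.

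For the upper bound, let $K_\varepsilon=K\cup\{g\le\varepsilon\}$ with $\varepsilon<g(0)$. Its exterior has Green function $g-\varepsilon$. By the classical solution of the minimax problem (Driscoll et al., 1998), there are residual polynomials $Q_t$ of degree at most $t$ with
$$\big(\max_{K_\varepsilon}|Q_t|\big)^{1/t}\to\rho e^{\varepsilon}.$$
Moving the contour in (4) to $\{g=\varepsilon\}$ gives $\|Q_t\|\le C_\varepsilon\max_{K_\varepsilon}|Q_t|$. Let $\varepsilon\to0$.

**Part (ii).** By Lemma 6.4, there is a bounded outer function $S$ with $|S|^2=1/\nu$ on $\mathbb T$. In terms of $S$,
$$\sigma^2C_\star=(1-\rho^2)\,|S(w_0)\Psi'(w_0)|^2 .$$
Every $f\in H^2$ satisfies
$$\|f\|_{L^2}^2\ge(1-\rho^2)|f(w_0)|^2,\tag{10}$$
with equality exactly for the multiples of the reproducing kernel $\kappa(w)=(1-(w\bar w_0)^{-1})^{-1}$.

Normalize the polynomials of Lemma 6.6 to be residual. For each polynomial $\varphi$ in $1/w$ with $\varphi(w_0)\ne0$, this gives
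$$\limsup_{t\to\infty}\frac{e_t}{\rho^{2t}}\le\frac{|\Psi'(w_0)|^2}{\sigma^2}\,\frac{\|S\varphi\|_{L^2}^2}{|\varphi(w_0)|^2}.$$
By Beurling's theorem, the functions $S\varphi$ are dense in $H^2$. Letting $S\varphi\to\kappa$ shows that the upper limit is at most $C_\star$.

Now put $Q_t=w_0^tP_t$, so that $\|Q_t\|^2=e_t/\rho^{2t}$. Any subsequence has a further subsequence along which $\|Q_t\|\to\Lambda\le\sqrt{C_\star}$ and Lemma 6.7 provides a limit $\varphi$. Since $P_t(0)=1$, we have $\varphi(w_0)=\Psi'(w_0)$. Also $S\varphi\in N^+\cap L^2=H^2$. By (10),
$$\sigma^2C_\star\le\|S\varphi\|_{L^2}^2\le\sigma^2\Lambda^2\le\sigma^2C_\star .$$
So $\Lambda^2=C_\star$, which proves (ii).

The equality case of (10) also determines $\varphi$. Therefore, along the full sequence,
$$\frac{P_t(\Psi(w))}{(w/w_0)^t}\ \longrightarrow\ \frac{S(w_0)\Psi'(w_0)}{S(w)\Psi'(w)}\cdot\frac{1-\rho^2}{1-(w\bar w_0)^{-1}}\tag{11}$$
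locally uniformly on $\mathbb D_e$.

**Part (iii).** Let $\mathcal M=\sum_{t\ge0}M_t(z)u^{-t}$, which converges for bounded $z$ and large $|u|$. The recurrence (CM) reads
$$\big((u-1)\mathcal M-u\big)\Big(1-\sum_{j\ge1}m_ju^{-j}\Big)=-hz\mathcal M .$$
With $w=w_0u$, equation (2) turns this into
$$\sum_{t\ge0}M_t(z)\,w_0^tw^{-t}=\frac{f(w)}{\Psi(w)-z},\qquad f(w)=\frac{w\Psi(w)}{w-w_0}.$$
The function $f(w)/w$ is bounded and holomorphic on $\mathbb D_e$, because $\Psi(w_0)=0$.

Substitute $T$ for $z$ and apply both sides to $\sigma1$. By (5), the right side becomes $f(w)R(\psi(w))$. Comparing coefficients of $w^{-t}$ gives
$$w_0^t(\hat M_t)_n=\int w^tf\,v^{\otimes n}.$$
Lemmas 6.1 and 6.2 yield $\sigma\|M_t\|\le\rho^t\|f\|_{L^2}$. The last claim follows from (i). ∎

### 7.2. Proof of Theorem 3.1

The limit in (11) has no zero in $\mathbb D_e$, including at infinity. So for large $t$, the polynomial $P_t$ has degree $t$ and no zero on or outside a fixed large circle. Let $U=\Phi/w_0$. For each fixed $l\in\mathbb Z$, (11) gives $P_{t+l}/P_t\to U^l$ uniformly on this circle. Hence every Laurent coefficient of $P_{t+l}/P_t$ at infinity converges.

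Divide (1) by $P_t$:
$$\frac{P_{t+1}}{P_t}-1=-h_tz+\sum_{j=1}^tm_{t,j}\,\frac{P_{t+1-j}-P_{t-j}}{P_t}.$$
The $j$-th fraction has exact order $z^{1-j}$ at infinity. Fix $J$ and compare the coefficients of $z,z^0,\dots,z^{1-J}$. This gives a triangular linear system for $h_t,m_{t,1},\dots,m_{t,J}$. Its entries converge to those of the system obtained in the same way from
$$U-1=-hz+\sum_{j\ge1}m_j(U-1)U^{-j}.$$
This identity is (2) at $u=U(z)$, and its system has nonzero diagonal entries. So the solutions converge to $h,m_1,\dots,m_J$. ∎

### 7.3. Proof of Corollary 3.4

If $K$ is an ellipse, then $\Psi(w)=c_1w+c_0+c_{-1}/w$. So $m_j=0$ for $j\ge2$, and (CM) is Polyak momentum. It attains the rate $\rho$ by Theorem 3.2.

Conversely, suppose that Polyak momentum with step-size $\alpha$ and momentum $m$ has residual polynomials $Q_t$ with $\limsup\|Q_t\|^{1/t}\le\rho$. Then $\alpha\ne0$. Let $q(z)$ be the largest modulus of a root of
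$$r^2-(1+m-\alpha z)r+m=0 .$$
The function $q$ is continuous. As it is the spectral radius of a matrix depending holomorphically on $z$, $\log q$ is subharmonic.

For $z\ne0$, the number $1$ is not a root. The initial values $Q_{-1}=Q_0=1$ therefore excite every nonzero root, and $\limsup|Q_t(z)|^{1/t}=q(z)$. By (8) and continuity,
$$\log q-g-\log\rho\le0\quad\text{on }\Omega\setminus\{\infty\}.$$
At $z=0$ the left side is nonnegative, because $q(0)\ge1$. By the maximum principle, $q=\rho e^g$ on $\Omega$.

It follows that $q=\rho$ on $\partial\Omega$, so $\Omega$ is a component of $\{q>\rho\}$. Since $q^2\ge|m|$ everywhere, we also have $|m|\le\rho^2$. The set $\{q>\rho\}$ is the image of $\{|r|>\rho\}$ under $r\mapsto(1+m-r-m/r)/\alpha$, which is the exterior of an ellipse, disk or segment. ∎

## 8. Conclusion and future work

For matrices with Gaussian noise, in the large-dimensional limit and under Assumptions 1 and 2, the spectral shape determines the optimal rate. When it is connected, it also determines the limit of the optimal method. The remaining features of the problem, including non-normality, enter the leading term of the error only through the constant $C_\star$. Polyak momentum is the case of an elliptical shape.

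Three questions remain open. For disconnected $K$ we obtain the rate but not the behavior of the coefficients, which we expect to be almost periodic as in Widom (1969). Our limits are taken in the order $d\to\infty$, then $t\to\infty$, and we do not quantify how fast $t$ may grow with $d$. Finally, Theorem 3.3 does not cover algorithms that may also multiply by $\boldsymbol A^\top$.

## A. Proof of Theorem 3.3

Take $\boldsymbol x_0=0$, so that $F(\boldsymbol y)=\boldsymbol{Ay}+\boldsymbol{A\delta}$. By conditioning on its random seed, we may assume that the algorithm is deterministic. The law of $Y=(\boldsymbol A,\boldsymbol\delta)$ is invariant under the action $(\boldsymbol A,\boldsymbol\delta)\mapsto(\boldsymbol{WAW}^\top,\boldsymbol{W\delta})$ of the orthogonal group.

**A stronger oracle.** After $j$ queries, we reveal the list
$$\mathcal T_j=\Big((\boldsymbol A^l\boldsymbol\delta)_{1\le l\le j},\ (\boldsymbol A^l\boldsymbol u_i)_{1\le i\le j,\ 0\le l\le j-i+1}\Big).$$
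Let $\mathcal S_j$ be its span, with $\mathcal S_0=\{0\}$. Here $\boldsymbol u_j$ is a unit vector orthogonal to $\mathcal S_{j-1}$, chosen measurably from $\mathcal T_{j-1}$ so that the $j$-th query lies in $\mathcal S_{j-1}+\mathbb R\boldsymbol u_j$. Such a vector exists for large $d$. The answer to the $j$-th query is a function of $\mathcal T_j$, so the construction can continue.

Define $\boldsymbol u_{t+1}$ in the same way from the output. Then
$$\|\hat{\boldsymbol x}-\boldsymbol x^\star\|\ge\operatorname{dist}(\boldsymbol\delta,\ \mathcal S_t+\mathbb R\boldsymbol u_{t+1}).\tag{12}$$

**The law of the right side does not depend on the algorithm.** Given $\mathcal T_j$, the law of $Y$ is invariant under the orthogonal maps that fix $\mathcal S_j$ pointwise. This follows by induction. Given $\mathcal T_{j-1}$, the law is invariant under the compact group that fixes $\mathcal S_{j-1}$ and $\boldsymbol u_j$. The newly revealed vectors are equivariant functions of $Y$ for this group. Conditioning on them preserves invariance under their stabilizer.

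Let $\mathcal O_j$ be the orbit of $(Y,\boldsymbol u_1,\dots,\boldsymbol u_j)$ under the orthogonal group. Given $\mathcal T_{j-1}$, let $\boldsymbol W$ be an independent Haar element of the stabilizer of $\mathcal S_{j-1}$. The tuples
$$(Y,\boldsymbol u_1,\dots,\boldsymbol u_{j-1},\boldsymbol{Wu}_j)\quad\text{and}\quad(\boldsymbol W^{-1}\!\cdot Y,\boldsymbol u_1,\dots,\boldsymbol u_j)$$
have the same orbit, and the second has the same law as $(Y,\boldsymbol u_1,\dots,\boldsymbol u_j)$. So the law of $\mathcal O_j$ is obtained from that of $\mathcal O_{j-1}$ by appending a uniform unit vector of $\mathcal S_{j-1}^\perp$. By induction, it does not depend on the algorithm. The right side of (12) is a function of $\mathcal O_{t+1}$.

**Evaluation.** We may therefore take $\boldsymbol u_j$ to be the normalized projection on $\mathcal S_{j-1}^\perp$ of an independent vector $\boldsymbol g_j\sim\mathcal N(0,\boldsymbol I/d)$. By induction,
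$$\mathcal S_t+\mathbb R\boldsymbol u_{t+1}\subset\operatorname{span}\{\boldsymbol A^l\boldsymbol\delta:1\le l\le t\}+\operatorname{span}\{\boldsymbol A^l\boldsymbol g_i:i\le t+1,\ 0\le l\le t\}.$$

The norm of $\boldsymbol A$ is bounded with probability tending to one. By concentration of Gaussian quadratic forms, the Gram matrix of the vectors $\boldsymbol A^l\boldsymbol\delta$ and $\boldsymbol A^l\boldsymbol g_i$, for $0\le l\le t$, converges in probability to a block-diagonal matrix. Each block is the Gram matrix of $1,z,\dots,z^t$ for $\|\cdot\|$, which is positive definite by Lemma 6.3.

The squared distance from $\boldsymbol\delta$ to the larger space is a Schur complement of this Gram matrix, so it converges in probability to $e_t$. Together with (12), this proves the theorem. ∎
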